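# The weak closure of pointwise defined sets in Sobolev spaces and a quantitative Lyapunov theorem

Claude

*Autonomous unpublished manuscript*

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, let $1<p<\infty$, and let $C\subset\mathbb R^q$ be closed. The set of $W^{1,p}$-functions with values in $C$ is weakly sequentially closed. We compute its weak closure and show that it is weakly closed if and only if $p>d$ or all rectifiable components of $C$ are convex. Hence, the equivalence of these two notions of closedness, which Mehlitz and Wachsmuth proved in Lebesgue spaces, does not extend to Sobolev spaces. For $p<d$, we quantify the gap. A Lipschitz function on $\overline\Omega$ with values in the relative interior of the convex hull of a component agrees, under any $k$ continuous linear functionals, with a $C$-valued function of norm $O(k^{1/d})$. The constant is independent of the functionals, and the order is optimal unless the given function is $C$-valued. Applications concern fractional Sobolev spaces and, for $d\ge3$, a Lazarev–Lieb theorem with Sobolev phases and an $H^1$-estimate.

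**Keywords:** Hobby–Rice theorem, Lyapunov's convexity theorem, pointwise constraints, Sobolev spaces, weak closure

**MSC:** 46E35, 49J45, 49J53, 28B05

## 1 Introduction

Many variational problems involve a feasible set of the form

$$\mathbb C:=\{u\in W^{1,p}(\Omega;\mathbb R^q)\mid u(x)\in C\text{ f.a.a. }x\in\Omega\},\tag{1}$$

where $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain, $p\in(1,\infty)$, and $C\subset\mathbb R^q$ is a fixed closed set which need not be convex. Sphere-valued maps and complementarity constraints are typical instances.

The corresponding sets in $L^p$ are decomposable, and Mehlitz and Wachsmuth [2017] determined their weak sequential closure. They also showed that its norm closure is the weak closure. Consequently, a decomposable set is weakly closed as soon as it is weakly sequentially closed, see [Mehlitz and Wachsmuth, 2017, Theorem 3.9, Corollary 3.10]. They contrasted this with the set $\{\sqrt n\,e_n\mid n\in\mathbb N\}$, formed from an orthonormal basis of a Hilbert space, which is weakly sequentially closed but has $0$ in its weak closure.

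We ask whether these two results extend to spaces of positive smoothness. The example just mentioned suggests that they do not. The circle-valued functions $x\mapsto e^{\mathrm i\,m\cdot x}$, $m\in\mathbb Z^2$, are orthogonal in $H^1((0,2\pi)^2)$, and the $n$-th smallest of their norms is of order $\sqrt n$.

The set (1) is always weakly sequentially closed, and it is weakly closed if $p>d$. Theorem 3.5 gives its weak closure for $p\le d$. If any two points of $C$ are joined by a rectifiable curve in $C$, the formula reads

$$\operatorname{cl}_w\mathbb C=\{v\in W^{1,p}(\Omega;\mathbb R^q)\mid v(x)\in\overline{\operatorname{conv}}\,C\text{ f.a.a. }x\in\Omega\}.\tag{2}$$

Thus, for $p\le d$, the convexification known from Lebesgue spaces persists, although no sequence detects it.

Our main result, Theorem 4.5, measures this effect for $p<d$. Let $C$ be as in (2), and let $v$ be a Lipschitz function on $\overline\Omega$ with values in the relative interior of $\operatorname{conv}C$. Then every closed affine subspace of codimension $k$ through $v$ contains an element of $\mathbb C$ of norm at most $c\,k^{1/d}$, where $c$ depends neither on $k$ nor on the subspace. This is a version of Lyapunov's convexity theorem in which the moments are distributions and the selection has Sobolev regularity. For $v\notin\mathbb C$, Proposition 4.1 provides a lower bound of the same order. The lower bound also holds for $p=d$, where we do not prove an upper bound.

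Two lines of earlier work are close to ours. Hencl et al. [2005] and Černý et al. [2009] proved, under growth conditions, that $u\mapsto\int_\Omega g(x,u)\,\mathrm dx$ is continuous in the weak topology of $W_0^{1,p}$ only if $g$ is affine in $u$. For pointwise constraints, in contrast, the answer depends on whether $p\le d$.

The second line starts from the theorem of Hobby and Rice [1965]. Lazarev and Lieb [2013] showed that any $k$ integrable functions are annihilated by a smooth unimodular multiplier. Their motivation was a problem in $H^1(\mathbb R^3)$, and they pointed out that their construction gives no $H^1$-estimate. On an interval, Rutherfoord [2013] bounded the $W^{1,1}$-norm of the multiplier linearly in $k$ and showed that no uniform $W^{1,p}$-bound exists for $p>1$. Frick and Superdock [2019] improved the $W^{1,1}$-bound. For $d\ge3$, Corollary 5.2 gives an $H^1$-estimate of the optimal order $k^{1/d}$, with a phase in $H^1_{\mathrm{loc}}$ in place of a smooth one.

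Section 2 fixes the notation and recalls three known theorems. The weak closure is computed in Section 3. Section 4 contains the lower and upper bounds, followed by examples. In Section 5, we treat fractional Sobolev spaces and the problem of Lazarev and Lieb.

## 2 Notation

### Basic notation

For a subset $A$ of a Banach space, $\operatorname{cl}A$, $\operatorname{cl}_w^{\mathrm{seq}}A$, and $\operatorname{cl}_wA$ are its norm closure, the set of weak limits of sequences in $A$, and its closure in the weak topology. We write $\operatorname{conv}$, $\overline{\operatorname{conv}}$, $\operatorname{aff}$, and $\operatorname{ri}$ for the convex hull, the closed convex hull, the affine hull, and the relative interior. The standard simplex in $\mathbb R^m$ is $\Delta_m$. The letter $c$ denotes positive constants which may change from line to line.

### Sobolev spaces and rectifiable components

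The following assumption is in force throughout.

**Assumption 2.1.** *The set $\Omega\subset\mathbb R^d$ is open, bounded, and connected, and has a Lipschitz boundary. The set $C\subset\mathbb R^q$ is nonempty and closed, and $p\in(1,\infty)$. We put $X:=W^{1,p}(\Omega;\mathbb R^q)$ and define $\mathbb C$ by (1).*

Since $X$ is reflexive and compactly embedded in $L^p$, we have:

**(W)** A sequence converges weakly in $X$ if and only if it is bounded in $X$ and converges in $L^p(\Omega;\mathbb R^q)$.

In particular, $\operatorname{cl}_w^{\mathrm{seq}}\mathbb C=\mathbb C$. The space of continuous linear maps $X\to\mathbb R^k$ is denoted by $\mathcal L(X,\mathbb R^k)$.

Call two points of $C$ equivalent if they are joined by a Lipschitz curve $[0,1]\to C$. The equivalence classes are the *rectifiable components* of $C$, and $\mathcal E$ is the family of these classes. We define

$$\begin{aligned}
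\mathbb A&:=\bigcup_{E\in\mathcal E}\{v\colon\overline\Omega\to\operatorname{ri}\operatorname{conv}E\mid v\text{ is Lipschitz}\},\\
\mathbb B&:=\bigcup_{E\in\mathcal E}\{v\in X\mid v(x)\in\overline{\operatorname{conv}}\,E\text{ f.a.a. }x\in\Omega\}.
\end{aligned}$$

### Three known theorems

The *Shapley–Folkman lemma*, see Starr [1969], concerns nonempty sets $S_1,\dots,S_m\subset\mathbb R^k$. It states that each point of $\sum_i\operatorname{conv}S_i$ can be written as $\sum_iy_i$, where $y_i\in\operatorname{conv}S_i$ for all $i$ and $y_i\in S_i$ for all but at most $k$ indices.

The *Borsuk–Ulam theorem* states that a continuous odd map from the unit sphere of $\mathbb R^{k+1}$ to $\mathbb R^k$ has a zero.

An *annulus* is a set $A=\{x\in\mathbb R^d\mid r\le|x-z|<R\}$ with $0\le r<R<\infty$, and we put $2A:=\{x\mid r/2\le|x-z|<2R\}$. The next result is the Euclidean case of [Grigor'yan et al., 2004, Theorem 1.1], which develops a method of Korevaar [1993] for bounding eigenvalues.

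**Theorem 2.2.** *There is $\kappa\in(0,1]$, depending only on $d$, with the following property. For every finite nonatomic Borel measure $\mu$ on $\mathbb R^d$ and every $N\in\mathbb N$, there are annuli $A_1,\dots,A_N$ such that the sets $2A_j$ are pairwise disjoint and $\mu(A_j)\ge\kappa\,\mu(\mathbb R^d)/N$ for all $j$.*

## 3 Weak closure of pointwise defined sets

In Section 3.1, we show $\operatorname{cl}_w\mathbb C\subset\operatorname{cl}\mathbb A$ and prepare the proof of the opposite inclusion. That inclusion is established for $p\le d$ in Section 3.2.

### 3.1 Auxiliary results

A Sobolev function cannot pass from one rectifiable component to another.

**Lemma 3.1.** *For every $u\in\mathbb C$, there is $E\in\mathcal E$ with $u(x)\in E$ for almost all $x\in\Omega$. In particular, $\mathbb C\subset\mathbb B$.*

*Proof.* By the Arzelà–Ascoli theorem, the pairs of points joined by an $n$-Lipschitz curve $[0,1]\to C$ form a closed set for each $n\in\mathbb N$. Hence, the equivalence relation $\sim$ is a Borel subset of $C\times C$.

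Fix a Borel representative of $u$ and an open, axis-parallel cube $Q\subset\Omega$. On almost every line parallel to a coordinate axis, $u|_Q$ agrees almost everywhere with an absolutely continuous curve. This curve lies in the closed set $C$ and can be reparametrized by arc length, so all its points are equivalent.

For $x,y\in Q$, put $z^i:=(y_1,\dots,y_i,x_{i+1},\dots,x_d)$. Fubini's theorem gives $u(z^{i-1})\sim u(z^i)$ for $i=1,\dots,d$ and almost all $(x,y)\in Q^2$. Thus, $u(x)\sim u(y)$ for almost all $(x,y)$, and $u$ takes its values almost everywhere on $Q$ in one component. Overlapping cubes lead to the same component, and $\Omega$ is connected. □

**Lemma 3.2.** *We have $\operatorname{cl}_w\mathbb B=\operatorname{cl}\mathbb B=\operatorname{cl}\mathbb A$.*

*Proof.* Since $\mathbb A\subset\mathbb B$, it suffices to show $\operatorname{cl}_w\mathbb B\subset\operatorname{cl}\mathbb A$. Let $v\in\operatorname{cl}_w\mathbb B$ and $\varepsilon>0$ be given.

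We use the usual smoothing operator on a Lipschitz domain, see [Evans and Gariepy, 1992, Section 4.2.1]:

$$Su(x):=\sum_i\eta_i(x)\,(\varrho_\delta*u)(x+\delta h_i).$$

Here, $\{\eta_i\}$ is a finite, smooth, nonnegative partition of unity near $\overline\Omega$, and $\varrho_\delta\ge0$ is a mollifier. The vectors $h_i$ are chosen such that only values of $u$ in $\Omega$ enter. For small $\delta$, we have $\|Sv-v\|_X<\varepsilon$. Moreover, $Su$ is smooth on a neighborhood of $\overline\Omega$ which does not depend on $u$, and each value $Su(x)$ is an average of $u$ with respect to a bounded probability density on $\Omega$.

Piecewise affine interpolation on a sufficiently fine uniform triangulation yields an operator

$$Pu:=\sum_{j=1}^m\lambda_j\,Su(x_j)$$

with Lipschitz $\lambda\colon\overline\Omega\to\Delta_m$ and $\|Pv-v\|_X<2\varepsilon$. Since $P\colon X\to X$ is continuous and of finite rank, there is $u\in\mathbb B$ with $\|Pu-Pv\|_X<\varepsilon$. The averages $Su(x_j)$ belong to $\overline{\operatorname{conv}}\,E$ for one $E\in\mathcal E$. Replacing them by nearby points of $\operatorname{ri}\operatorname{conv}E$, we obtain an element of $\mathbb A$ within distance $4\varepsilon$ of $v$. □

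Next, we write the elements of $\mathbb A$ as averages of $C$-valued functions. This is a Lipschitz variant of the basic lemma of convex integration, cf. Gromov [1986].

**Lemma 3.3.** *For every $v\in\mathbb A$, there is a bounded Lipschitz map $H\colon\mathbb R^d\times[0,1]\to C$ with*

$$\int_0^1H(x,t)\,\mathrm dt=v(x)\qquad\forall x\in\overline\Omega.$$

*Proof.* The compact set $v(\overline\Omega)$ lies in $\operatorname{ri}\operatorname{conv}E$ for some $E\in\mathcal E$. Hence, there are $y_1,\dots,y_m\in E$ whose convex hull $K$ is a neighborhood of $v(\overline\Omega)$ relative to $\operatorname{aff}E$. Choose a Lipschitz curve $\gamma\colon[0,1]\to E$ and parameters $s_i$ with $\gamma(s_i)=y_i$, and put $b:=\int_0^1\gamma\,\mathrm ds\in\operatorname{aff}E$.

For small $\varepsilon>0$, the function $(v-\varepsilon b)/(1-\varepsilon)$ has values in $K$. Triangulate $K$ with vertices among the $y_i$. The barycentric coordinates of this triangulation are Lipschitz, so there is a Lipschitz map $\lambda\colon\overline\Omega\to\Delta_m$ with

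$$v(x)=\varepsilon b+(1-\varepsilon)\sum_i\lambda_i(x)\,y_i=\int_{[0,1]}\gamma\,\mathrm d\nu_x,\qquad \nu_x:=\varepsilon\,\mathrm ds+(1-\varepsilon)\sum_i\lambda_i(x)\,\delta_{s_i}.$$

The distribution functions $D_x(s):=\nu_x([0,s])$ satisfy, for some $L>0$,

$$D_x(s')-D_x(s)\ge\varepsilon(s'-s)\quad(s\le s'),\qquad|D_x(s)-D_{x'}(s)|\le L|x-x'|.$$

Therefore, the quantile function $\beta(x,t):=\min\{s\in[0,1]\mid D_x(s)\ge t\}$ obeys

$$|\beta(x,t)-\beta(x',t')|\le\varepsilon^{-1}\big(L|x-x'|+|t-t'|\big).$$

It maps the Lebesgue measure on $[0,1]$ to $\nu_x$. We extend $\beta$ to a Lipschitz map $\mathbb R^d\times[0,1]\to[0,1]$ and set $H:=\gamma\circ\beta$. □

The last lemma replaces an average by a single value. The error does not depend on the number of variables.

**Lemma 3.4.** *Let $J\subset\mathbb Z^d$ be finite. For $j\in J$, let $F_j\colon[0,1]^J\to\mathbb R^k$ be continuous with $|F_j|\le\delta$, and suppose that $F_j(\xi)$ depends only on those $\xi_i$ with $|i-j|_\infty\le1$. Then there is $\bar\xi\in[0,1]^J$ such that $F:=\sum_jF_j$ satisfies*

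$$\Big|F(\bar\xi)-\int_{[0,1]^J}F(\xi)\,\mathrm d\xi\Big|\le2k\,9^d\,\delta.$$

*Proof.* Divide $J$ into its $3^d$ residue classes modulo $3$. We fix the variables one class at a time. Suppose that the earlier classes have been fixed, and integrate $F$ over the variables of all later classes.

Each $F_j$ depends on at most one variable of the current class, and each variable enters at most $3^d$ of the $F_j$. The resulting function thus has the form $g+\sum_ig_i(\xi_i)$, where $g$ is constant and the $g_i$ are continuous with $|g_i|\le3^d\delta$. Its mean belongs to $g+\sum_i\operatorname{conv}g_i([0,1])$. By the Shapley–Folkman lemma, one of its values differs from this mean by at most $2k\,3^d\delta$. We fix the current variables accordingly. Adding the errors of the $3^d$ steps gives the claim. □

### 3.2 Characterization of the weak closure

**Theorem 3.5.** *If $p>d$, then $\operatorname{cl}_w\mathbb C=\mathbb C$. If $p\le d$, then*

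$$\operatorname{cl}_w\mathbb C=\operatorname{cl}\mathbb A=\operatorname{cl}\mathbb B,$$

*and the Lipschitz functions in $\mathbb C$ are weakly dense in this set. In particular, (2) holds if $p\le d$ and $C$ has only one rectifiable component.*

*Proof.* For $p>d$, point evaluations belong to $\mathcal L(X,\mathbb R^q)$. Hence, $\mathbb C=\bigcap_{x\in\Omega}\{u\in X\mid u(x)\in C\}$ is weakly closed.

Let $p\le d$. Lemmas 3.1 and 3.2 give $\operatorname{cl}_w\mathbb C\subset\operatorname{cl}\mathbb B=\operatorname{cl}\mathbb A$. It remains to show that, for $v\in\mathbb A$ and $\ell\in\mathcal L(X,\mathbb R^k)$, there are Lipschitz functions $u\in\mathbb C$ for which $|\ell(u)-\ell(v)|$ is arbitrarily small.

Take $H$ from Lemma 3.3 and define

$$\zeta(y):=\prod_{i=1}^d\max\{0,1-|y_i|\},\qquad\varphi:=\min\{1,2^d\zeta\},\qquad\tau(t):=2\operatorname{dist}(t,\mathbb Z).$$

For $r\in(0,1)$, let $J$ consist of all $j\in\mathbb Z^d$ for which $r(j+[-1,1]^d)$ meets $\overline\Omega$. For $\xi\in[0,1]^J$, the function

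$$u_\xi(x):=H\Big(x,\tau\Big(\sum_{j\in J}\xi_j\,\varphi(x/r-j)\Big)\Big)$$

belongs to $\mathbb C$. It is Lipschitz, and $|u_\xi|\le c$ as well as $|\nabla u_\xi|\le c/r$ hold with $c$ independent of $r$ and $\xi$.

For each $x\in\overline\Omega$, there is $j\in J$ with $\varphi(x/r-j)=1$. Moreover, $\tau$ maps the Lebesgue measure on any interval of length one to the Lebesgue measure on $[0,1]$. Integrating first over this $\xi_j$, we find $\int u_\xi(x)\,\mathrm d\xi=v(x)$. The Riemann sums of this integral converge uniformly in $x$ and have bounded Lipschitz constants. By (W), the map $\xi\mapsto\ell(u_\xi)$ is continuous and

$$\int_{[0,1]^J}\ell(u_\xi)\,\mathrm d\xi=\ell(v).$$

The functions $\zeta(\cdot/r-j)$, $j\in J$, sum to one on $\Omega$. Consequently,

$$\ell(u_\xi)=\sum_{j\in J}F_j(\xi),\qquad F_j(\xi):=\ell\big(\zeta(\cdot/r-j)\,u_\xi\big).$$

Each $F_j$ is continuous and depends only on the $\xi_i$ with $|i-j|_\infty\le1$. Furthermore,

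$$\|\zeta(\cdot/r-j)\,u_\xi\|_{L^p}\le c\,r^{d/p},\qquad\|\zeta(\cdot/r-j)\,u_\xi\|_X\le c\,r^{d/p-1}\le c,$$

where the last inequality uses $p\le d$. By (W), every sequence of such functions with $r\to0$ converges weakly to zero. Hence, $\delta(r):=\max_{j,\xi}|F_j(\xi)|$ tends to zero as $r\to0$. Lemma 3.4 provides $\bar\xi$ with $|\ell(u_{\bar\xi})-\ell(v)|\le2k\,9^d\delta(r)$, as required.

If $C$ has only one rectifiable component, then $\mathbb B$ is the closed set on the right-hand side of (2). □

We can now decide when the conclusions of [Mehlitz and Wachsmuth, 2017, Theorem 3.9, Corollary 3.10] hold for the set (1).

**Corollary 3.6.** *The following statements are equivalent:*

(i) *$\mathbb C$ is weakly closed;*

(ii) *$\operatorname{cl}\operatorname{cl}_w^{\mathrm{seq}}\mathbb C=\operatorname{cl}_w\mathbb C$;*

(iii) *$p>d$, or every rectifiable component of $C$ is convex.*

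*Proof.* The first two statements are equivalent because $\operatorname{cl}\operatorname{cl}_w^{\mathrm{seq}}\mathbb C=\mathbb C$. By Theorem 3.5, we may assume $p\le d$, and then (i) is equivalent to $\mathbb B\subset\mathbb C$.

If all components are convex, then $\overline{\operatorname{conv}}\,E\subset C$ for all $E\in\mathcal E$, so $\mathbb B\subset\mathbb C$. Conversely, this inclusion, applied to constant functions, gives $\operatorname{conv}E\subset C$. Since segments are Lipschitz curves, $\operatorname{conv}E=E$ follows. □

The density assertion of Theorem 3.5 has no sequential counterpart. For a compact manifold $C$ and noninteger $p<d$, sequential weak density of smooth maps fails whenever $\pi_{\lfloor p\rfloor}(C)$ is nontrivial, see Bethuel [1991]. That paper also considers density in the weak topology for integer $p$.

## 4 Exact matching of finitely many functionals

In this section, we study the quantity

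$$\rho_k(v):=\sup_{\ell\in\mathcal L(X,\mathbb R^k)}\ \inf\{\|u-v\|_X\mid u\in\mathbb C,\ \ell(u)=\ell(v)\}$$

for $v\in X$ and $k\ge1$, with $\inf\varnothing=+\infty$. If $\rho_k(v)$ is finite for all $k$, then $v\in\operatorname{cl}_w\mathbb C$. We bound $\rho_k(v)$ from below in Section 4.1. For $p<d$ and $v\in\mathbb A$, we bound it from above in Sections 4.2 and 4.3. Examples follow in Section 4.4.

### 4.1 A lower bound

The lower bound follows from the standard estimate for the Gelfand widths of a Sobolev ball.

**Proposition 4.1.** *Let $v\in X\setminus\mathbb C$. Then there is $c>0$ with $\rho_k(v)\ge c\,k^{1/d}$ for all $k\ge1$. If $p>d$, then $\rho_k(v)=+\infty$ for all $k\ge q$.*

*Proof.* We have $\delta:=\|\operatorname{dist}(v(\cdot),C)\|_{L^p(\Omega)}>0$ and $\rho_k(v)\ge\delta$. Thus, it suffices to consider $k\ge q$.

Fix an open cube $Q\supset\overline\Omega$ and a bounded linear extension operator $u\mapsto\tilde u$ from $X$ to $W^{1,p}(Q;\mathbb R^q)$. Divide $Q$ into $n^d$ equal cubes, where $n:=\lfloor(k/q)^{1/d}\rfloor$. Let $\ell(u)$ list the mean values of $\tilde u$ on these cubes, padded with zeros. If $u\in\mathbb C$ and $\ell(u)=\ell(v)$, then Poincaré's inequality on the small cubes gives

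$$\delta\le\|\tilde u-\tilde v\|_{L^p(Q)}\le\frac cn\,\|\nabla(\tilde u-\tilde v)\|_{L^p(Q)}\le\frac cn\,\|u-v\|_X.$$

For $p>d$, we take for $\ell$ the evaluation at a point $x$ with $v(x)\notin C$. □

### 4.2 Splitting the parameter interval

The mesh size in the proof of Theorem 3.5 depends on $\ell$, and the functionals are matched only approximately. An upper bound for $\rho_k(v)$ requires a different construction. Starting from $v(x)=\int_0^1H(x,t)\,\mathrm dt$, we repeatedly shrink the range of $t$ in a way which depends on $x$ and preserves $\ell$.

For $\sigma\in[0,1]$ and $t\in[0,1]$, define

$$T_\sigma(t):=t-\tfrac12\min\{t,\sigma\},\qquad T_{-\sigma}(t):=1-T_\sigma(1-t).$$

Thus, $T_0$ is the identity, while $T_1$ and $T_{-1}$ map $[0,1]$ affinely onto its two halves.

**Lemma 4.2.** *For all $\sigma,\sigma'\in[-1,1]$, the following assertions hold.*

(i) *The map $T_\sigma\colon[0,1]\to[0,1]$ is $1$-Lipschitz, and it is $\frac12$-Lipschitz if $|\sigma|=1$.*

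(ii) *We have $|T_\sigma(t)-T_{\sigma'}(t)|\le\frac12|\sigma-\sigma'|$ for all $t\in[0,1]$.*

(iii) *For continuous $g\colon[0,1]\to\mathbb R^q$, the expression $\int_0^1g(T_\sigma(t))\,\mathrm dt-\int_0^1g(t)\,\mathrm dt$ is odd in $\sigma$.*

*Proof.* The first two assertions follow from the definition. For $\sigma\ge0$, substitution on $[0,\sigma]$ and on $[\sigma,1]$ gives

$$\int_0^1g(T_\sigma(t))\,\mathrm dt-\int_0^1g(t)\,\mathrm dt=\int_0^{\sigma/2}g(t)\,\mathrm dt-\int_{1-\sigma/2}^1g(t)\,\mathrm dt.$$

Passing from $\sigma$ to $-\sigma$ amounts to replacing $g$ by $g(1-\cdot)$, which interchanges the two integrals on the right. □

Property (iii) allows us to use the Borsuk–Ulam theorem, as Pinkus [1976] did in his proof of the Hobby–Rice theorem. We need a zero with many extreme coordinates.

**Lemma 4.3.** *Every continuous odd map $F\colon[-1,1]^{2k}\to\mathbb R^k$ has a zero $\xi$ such that $|\xi_j|=1$ for at least $k$ indices $j$.*

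*Proof.* Let $\mathcal S$ be the unit sphere in the $(k+1)$-dimensional space of real polynomials of degree at most $k$. Each $P\in\mathcal S$ has at most $k$ zeros. Hence, the $k$-th largest of the numbers $|P(1)|,\dots,|P(2k)|$ is positive. By compactness, it is at least some $\delta>0$ for all $P\in\mathcal S$. Put

$$\xi_j(P):=\max\{-1,\min\{1,P(j)/\delta\}\},\qquad j=1,\dots,2k.$$

The map $P\mapsto\xi(P)$ is continuous and odd, and $\xi(P)$ always has at least $k$ coordinates of modulus one. Now apply the Borsuk–Ulam theorem to $P\mapsto F(\xi(P))$. □

### 4.3 The upper bound

We carry out the iteration with a weight, which will be needed in Section 5. For $p<d$, define $p^*$ by $1/p=1/p^*+1/d$.

**Proposition 4.4.** *Let $1<p<d$, let $w\in L^{p^*}(\mathbb R^d)$ be positive almost everywhere, and let $H\colon\mathbb R^d\times[0,1]\to\mathbb R^q$ be bounded and Lipschitz. Let $\ell$ be a linear map from the bounded Lipschitz functions $\mathbb R^d\to\mathbb R^q$ to $\mathbb R^k$. Assume that $\ell$ is continuous along uniformly convergent sequences with bounded Lipschitz constants.*

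*Then there are Lipschitz maps $\Theta_n\colon\mathbb R^d\times[0,1]\to[0,1]$, $n\ge0$, with $\Theta_0(x,t)=t$, and measurable functions $\theta\colon\mathbb R^d\to[0,1]$ and $G\colon\mathbb R^d\to[0,\infty]$ with the following properties.*

(i) *The functions $v_n:=\int_0^1H(\cdot,\Theta_n(\cdot,t))\,\mathrm dt$ satisfy $\ell(v_n)=\ell(v_0)$ for all $n$.*

(ii) *For almost all $x$, we have $\sup_t|\Theta_n(x,t)-\theta(x)|\to0$ as $n\to\infty$.*

(iii) *For almost all $x$ and all $n$, we have*
$$\limsup_{y\to x}\ \sup_t\frac{|\Theta_n(y,t)-\Theta_n(x,t)|}{|y-x|}\le G(x).$$

(iv) *We have $\|wG\|_{L^p(\mathbb R^d)}\le c\,k^{1/d}\,\|w\|_{L^{p^*}(\mathbb R^d)}$, where $c$ depends only on $d$ and $p$.*

*Proof.* *Step 1: The recursion.* Put $a_0:=1$. Given a Lipschitz function $\sigma_n\colon\mathbb R^d\to[-1,1]$, to be chosen in Step 2, define

$$\Theta_{n+1}(x,t):=\Theta_n\big(x,T_{\sigma_n(x)}(t)\big),\qquad a_{n+1}(x):=\begin{cases}a_n(x)/2&\text{if }|\sigma_n(x)|=1,\\a_n(x)&\text{otherwise.}\end{cases}$$

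For every choice of the $\sigma_n$, we have

$$|\Theta_n(x,t)-\Theta_n(x,t')|\le a_n(x)\,|t-t'|,\tag{3}$$

$$|\Theta_n(x,t)-\Theta_n(y,t)|\le\frac12\sum_{i<n}a_i(x)\,|\sigma_i(x)-\sigma_i(y)|.\tag{4}$$

Indeed, (3) follows by induction from Lemma 4.2 (i). For the induction step in (4), we insert the value $\Theta_n(x,T_{\sigma_n(y)}(t))$. By (3) and Lemma 4.2 (ii), it differs from $\Theta_{n+1}(x,t)$ by at most $\frac12a_n(x)|\sigma_n(x)-\sigma_n(y)|$. Its distance to $\Theta_{n+1}(y,t)$ is bounded by the induction hypothesis. In particular, each $\Theta_n$ is Lipschitz.

*Step 2: The choice of $\sigma_n$.* Apply Theorem 2.2 with $N=2k$ to the measure

$$\mu_n:=(a_nw)^{p^*}\,\mathrm dx.$$

Consider one of the resulting annuli $A_j=\{r\le|x-z|<R\}$. Let $\phi_j\colon\mathbb R^d\to[0,1]$ be the Lipschitz function which equals one on $A_j$, vanishes outside $2A_j$, and is affine in $|x-z|$ on the shells in between. Its slope is $1/R$ on the outer shell and $2/r$ on the inner shell, which is absent if $r=0$. Hence, $\|\nabla\phi_j\|_{L^d}$ is bounded by a constant depending only on $d$.

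For $\xi\in[-1,1]^{2k}$, put $\sigma_\xi:=\sum_j\xi_j\phi_j$. Since the sets $2A_j$ are disjoint,

$$|\sigma_\xi|\le1,\qquad\|\nabla\sigma_\xi\|_{L^d}\le c\,k^{1/d}.\tag{5}$$

Define

$$F(\xi):=\ell\Big(\int_0^1H\big(\cdot,\Theta_n(\cdot,T_{\sigma_\xi(\cdot)}(t))\big)\,\mathrm dt-v_n\Big).$$

The argument of $\ell$ depends continuously on $\xi$ in the supremum norm, and its Lipschitz constant is bounded in $\xi$. Thus, $F$ is continuous. It is also odd, by Lemma 4.2 (iii) applied to $g=H(x,\Theta_n(x,\cdot))$ for each fixed $x$.

Let $\xi$ be a zero of $F$ as in Lemma 4.3, and set $\sigma_n:=\sigma_\xi$. Then $\ell(v_{n+1})=\ell(v_n)$, which proves (i).

*Step 3: Geometric decay.* We have $|\sigma_n|=1$ on at least $k$ of the $2k$ annuli. Their union has $\mu_n$-measure at least $\frac\kappa2\mu_n(\mathbb R^d)$. On this union, the density of $\mu_{n+1}$ is $2^{-p^*}\le\frac12$ times that of $\mu_n$, and elsewhere it does not increase. Therefore, $\mu_{n+1}(\mathbb R^d)\le(1-\frac\kappa4)\mu_n(\mathbb R^d)$, and

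$$\|a_nw\|_{L^{p^*}}\le\big(1-\tfrac\kappa4\big)^{n/p^*}\|w\|_{L^{p^*}}.\tag{6}$$

Since $w>0$ and $a_n$ is nonincreasing in $n$, it follows that $a_n\to0$ almost everywhere. The compact intervals $\Theta_n(x,[0,1])$ are nested, and their length is at most $a_n(x)$ by (3). For almost all $x$, they shrink to a point $\theta(x)$. This proves (ii).

Finally, put

$$G:=\frac12\sum_{n\ge0}a_n|\nabla\sigma_n|.$$

By (4), assertion (iii) holds wherever all $\sigma_n$ are differentiable. Hölder's inequality, (5), and (6) give

$$\|wG\|_{L^p}\le\frac12\sum_{n\ge0}\|a_nw\|_{L^{p^*}}\|\nabla\sigma_n\|_{L^d}\le c\,k^{1/d}\,\|w\|_{L^{p^*}}\sum_{n\ge0}\big(1-\tfrac\kappa4\big)^{n/p^*}.$$

The series converges, and (iv) follows. □

Together with Lemma 3.3 and Proposition 4.1, this yields our main result.

**Theorem 4.5.** *Let $1<p<d$ and $v\in\mathbb A$. Then there is $c>0$ such that, for every $k\ge1$ and every $\ell\in\mathcal L(X,\mathbb R^k)$, some $u\in\mathbb C$ satisfies*

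$$\ell(u)=\ell(v)\qquad\text{and}\qquad\|u\|_X\le c\,k^{1/d}.$$

*If $v\notin\mathbb C$, then there are $c_1,c_2>0$ with*

$$c_1\,k^{1/d}\le\rho_k(v)\le c_2\,k^{1/d}\qquad\forall k\ge1.$$

*Proof.* Take $H$ from Lemma 3.3 and $w(x):=e^{-|x|}$. By (W), Proposition 4.4 applies to the map $u\mapsto\ell(u|_\Omega)$. We have $v_0=v$ on $\Omega$, and (iv) gives $\|G\|_{L^p(\Omega)}\le c\,k^{1/d}$.

Since $H$ is bounded and Lipschitz, (iii) implies $|v_n|\le c$ and $|\nabla v_n|\le c\,(1+G)$ almost everywhere. Consequently,

$$\|v_n\|_{L^\infty(\Omega)}\le c,\qquad\|v_n\|_{W^{1,p}(\Omega)}\le c\,k^{1/d},\tag{7}$$

where $c$ is independent of $n$, $k$, and $\ell$.

By (ii), the $v_n$ converge almost everywhere to the $C$-valued function $u:=H(\cdot,\theta(\cdot))$. Dominated convergence, (7), and (W) show that $u\in X$ and $v_n\rightharpoonup u$ in $X$. Hence, $u\in\mathbb C$ and $\|u\|_X\le c\,k^{1/d}$, and (i) gives $\ell(u)=\ell(v)$. The lower bound for $\rho_k(v)$ is Proposition 4.1. □

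The constant in Proposition 4.4 (iv) produced by our proof tends to infinity as $p\nearrow d$. For $p=d$, we have shown approximate matching in Theorem 3.5 and the lower bound in Proposition 4.1. Whether Theorem 4.5 holds at this exponent is left open.

### 4.4 Examples

The first example concerns complementarity constraints. The second shows that the relative interior in the definition of $\mathbb A$ is needed for Theorem 4.5. The third shows that $\operatorname{cl}\mathbb B$ cannot be replaced by $\mathbb B$ in Theorem 3.5.

**Example 4.6.** Let $p=2$ and $C:=\{y\in\mathbb R^2\mid y_1,y_2\ge0,\ y_1y_2=0\}$. This set has one rectifiable component. For $d=1$, the set $\mathbb C$ is weakly closed. For $d\ge2$, its weak closure consists of all pairs of nonnegative $H^1$-functions, so the condition $u_1u_2=0$ is lost entirely. For $d\ge3$ and $v\equiv(1,1)$, the quantity $\rho_k(v)$ is of exact order $k^{1/d}$. ◊

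**Example 4.7.** Let $C:=\{y\in\mathbb R^2\mid|y|=1,\ y_2\ge0\}$ and $v\equiv0$. Since $0\in\operatorname{conv}C$, we have $v\in\operatorname{cl}_w\mathbb C$ for $p\le d$. If $u\in\mathbb C$ and $\int_\Omega u_2\,\mathrm dx=0$, then $u$ takes only the values $(\pm1,0)$. By Lemma 3.1, applied to this two-point set, $u$ is constant, so $\int_\Omega u_1\,\mathrm dx\ne0$. Hence, $\rho_2(v)=+\infty$. ◊

**Example 4.8.** Let $R_n\subset\mathbb R^2$ be the boundary of $[0,1]\times[-n,n]$, and consider the closed set

$$C:=\big(\{0\}\times\{0,1\}\times\mathbb R\big)\cup\bigcup_{n\ge1}\big(\{1/n\}\times R_n\big).$$

Its rectifiable components are the sets $\{1/n\}\times R_n$ and two lines. The constant functions $(1/n,1/2,0)$ belong to $\mathbb B$, but their limit does not. ◊

## 5 Fractional smoothness and unimodular multipliers

For $s\in(0,1)$, define $\mathbb C^s$ and $\rho_k^s$ like $\mathbb C$ and $\rho_k$, with the Sobolev–Slobodeckij space $W^{s,p}(\Omega;\mathbb R^q)$ in place of $X$. This space is reflexive and compactly embedded in $L^p$, so (W) remains valid. The next result shows that, for $d\ge2$, an arbitrarily small amount of smoothness already destroys the conclusion of [Mehlitz and Wachsmuth, 2017, Corollary 3.10].

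**Proposition 5.1.** *Let $d\ge2$, $s\in(0,1)$, and $sp<d$. For every $v\in\mathbb A\setminus\mathbb C$, there are $c_1,c_2>0$ with*

$$c_1\,k^{s/d}\le\rho_k^s(v)\le c_2\,k^{s/d}\qquad\forall k\ge1.$$

*In particular, if $C$ has a nonconvex rectifiable component, then $\mathbb C^s$ is weakly sequentially closed but not weakly closed.*

*Proof.* Choose $r$ with $\max\{1,sp\}<r<\min\{p,d\}$, and define $m\in(p,\infty)$ by $1/p=s/r+(1-s)/m$. Since $r>1$, the Gagliardo–Nirenberg inequality

$$\|u\|_{W^{s,p}(\Omega)}\le c\,\|u\|_{W^{1,r}(\Omega)}^s\|u\|_{L^m(\Omega)}^{1-s}$$

holds, see [Brezis and Mironescu, 2018, Theorem 1].

Let $\ell\colon W^{s,p}(\Omega;\mathbb R^q)\to\mathbb R^k$ be linear and continuous. We apply Proposition 4.4 as in the proof of Theorem 4.5, with $r$ in place of $p$. Then (7) holds with the exponent $r$, and therefore $\|v_n\|_{W^{s,p}}\le c\,k^{s/d}$. By (W), the $v_n$ converge weakly in $W^{s,p}$ to $H(\cdot,\theta(\cdot))\in\mathbb C^s$. This gives the upper bound.

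On a cube $Q'$ of side length $h$, Jensen's inequality shows that every $u$ with mean zero satisfies

$$\int_{Q'}|u|^p\,\mathrm dx\le c\,h^{sp}\int_{Q'}\int_{Q'}\frac{|u(x)-u(y)|^p}{|x-y|^{d+sp}}\,\mathrm dx\,\mathrm dy.$$

With this inequality and a bounded linear extension operator for $W^{s,p}$, the proof of Proposition 4.1 gives the lower bound.

Finally, let $E\in\mathcal E$ be nonconvex. Then $\operatorname{ri}\operatorname{conv}E\not\subset C$, since otherwise $\overline{\operatorname{conv}}\,E\subset C$ and hence $E=\overline{\operatorname{conv}}\,E$. Thus, $\mathbb A\setminus\mathbb C$ contains a constant function. By the upper bound, this function belongs to $\operatorname{cl}_w\mathbb C^s\setminus\mathbb C^s$. □

We close with the $H^1$-estimate announced in the introduction. Complex numbers are identified with elements of $\mathbb R^2$. Unlike the phase of Lazarev and Lieb [2013], the phase below is not asserted to be smooth.

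**Corollary 5.2.** *Let $d\ge3$, and let $\psi\in H^1(\mathbb R^d)\setminus\{0\}$ and $f_1,\dots,f_k\in L^1(\mathbb R^d)$ be complex-valued. Then there is $\vartheta\in H^1_{\mathrm{loc}}(\mathbb R^d)$ with values in $[0,2\pi]$ such that*

$$\int_{\mathbb R^d}f_j\,e^{\mathrm i\vartheta}\,\mathrm dx=0\quad(j=1,\dots,k),\qquad\|\nabla(e^{\mathrm i\vartheta}\psi)\|_{L^2}\le c\,k^{1/d}\,\|\nabla\psi\|_{L^2},$$

*where $c$ depends only on $d$. The order $k^{1/d}$ is optimal for each fixed $\psi$.*

*Proof.* We apply Proposition 4.4 with $p=2$,

$$H(x,t):=e^{2\pi\mathrm it},\qquad\ell(u):=\Big(\int_{\mathbb R^d}f_ju\,\mathrm dx\Big)_{j=1}^k\in\mathbb R^{2k},\qquad w:=|\psi|+\varepsilon e^{-|\cdot|}.$$

For small $\varepsilon>0$, Sobolev's inequality gives $\|w\|_{L^{2^*}}\le c\,\|\nabla\psi\|_{L^2}$.

Put $\vartheta:=2\pi\theta$. We have $v_0=0$, and $v_n\to e^{\mathrm i\vartheta}$ almost everywhere with $|v_n|\le1$. Thus, the $k$ integrals vanish by (i) and dominated convergence.

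The Lipschitz functions $\vartheta_n:=2\pi\Theta_n(\cdot,0)$ converge to $\vartheta$ almost everywhere and satisfy $|\nabla\vartheta_n|\le2\pi G\in L^2_{\mathrm{loc}}$. Hence, $\vartheta\in H^1_{\mathrm{loc}}$. Moreover, $e^{\mathrm i\vartheta_n}\psi\to e^{\mathrm i\vartheta}\psi$ in $L^2$, and

$$\|\nabla(e^{\mathrm i\vartheta_n}\psi)\|_{L^2}\le\|\nabla\psi\|_{L^2}+2\pi\|wG\|_{L^2}\le c\,k^{1/d}\,\|\nabla\psi\|_{L^2}.$$

The estimate follows by weak lower semicontinuity.

For optimality, fix a cube $Q$ with $\|\psi\|_{L^2(Q)}>0$, divide it into $k=n^d$ equal cubes $Q_j$, and take $f_j:=\psi\chi_{Q_j}$. If all $k$ integrals vanish, then $e^{\mathrm i\vartheta}\psi$ has mean zero on each $Q_j$. Poincaré's inequality gives $\|\nabla(e^{\mathrm i\vartheta}\psi)\|_{L^2}\ge c_Q\,n\,\|\psi\|_{L^2(Q)}$ with $c_Q>0$. □

Applying the corollary successively, we can make any functions $\psi_1,\dots,\psi_n\in H^1(\mathbb R^d)$, $d\ge3$, pairwise orthogonal in $L^2$ by changing only their phases. The $L^2$-norm of the gradient of $\psi_j$ then grows at most by the factor $c\,j^{1/d}$.
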